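# The Critical Exponent of the Modified Mann Iteration for Asymptotically Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive self-mapping, with constants $k_n$ and with a fixed point, of a closed convex subset of a Hilbert space. We prove that the modified Mann iteration, with step sizes bounded away from $0$ and $1$, converges weakly whenever $k_n-1=O(n^{-a})$ for some $a>1/2$. The exponent cannot be lowered: for every sequence $1\le\kappa_n\to\infty$ there is a mapping of a compact convex set, with $k_n=1+\kappa_n/\sqrt n$, for which the iteration with step size $2/3$ does not converge weakly. Consequently $\sum(k_n-1)^q<\infty$ guarantees convergence if $q<2$, and does not if $q>2$. The borderline cases are left open.

**Key Words and Phrases:** Modified Mann iteration, asymptotically nonexpansive mapping, summability condition, weak convergence, critical exponent.

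**Mathematics Subject Classification:** 47H09, 47H10, 47J26.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and write $F(T)$ for the set of fixed points of a mapping $T:C\to C$.

**Definition 1.1** ([7]). *The mapping $T$ is asymptotically nonexpansive with constants $k_n\ge1$ if $k_n\to1$ and $\|T^nx-T^ny\|\le k_n\|x-y\|$ for all $x,y\in C$ and $n\ge1$.*

Schu [12, 13] approximated fixed points of such mappings by the *modified Mann iteration*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n,\qquad \epsilon\le\alpha_n\le1-\epsilon,\tag{1.1}$$
where $x_1\in C$ and $\epsilon>0$. His convergence theorems require
$$\sum_{n=1}^\infty(k_n-1)<\infty.\tag{1.2}$$
Tan and Xu [14] extended the weak convergence theorem to further Banach spaces and asked whether it remains true when this series diverges.

Kim and Xu [9] and Sahu, Xu and Yao [11] retained (1.2) in passing to asymptotically strict pseudo-contractions. Ceng and Huang [4] combined (1.1) with an anchor and two projection steps. They assume both (1.2) and the uniform asymptotic regularity condition
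$$\lim_{n\to\infty}\sup_{u\in D}\|T^{n+1}u-T^nu\|=0\quad\text{for every bounded }D\subset C.\tag{1.3}$$
Results without (1.2) have been given for other iterations, for example with a suitable subsequence of the powers [3] or with two steps [15]. I know of no published theorem that gives weak convergence of (1.1) under a nonsummable rate alone.

The purpose of this paper is to determine the power rate that (1.1) requires in a Hilbert space. It is $n^{-1/2}$, whereas (1.2) corresponds to $n^{-1}$. In Section 3 we prove weak convergence when $F(T)\ne\emptyset$ and $k_n-1=O(n^{-a})$ with $a>1/2$. In Section 4 we show that, with $\alpha_n=2/3$, convergence can fail at any rate $\kappa_n/\sqrt n$ with $1\le\kappa_n\to\infty$, even if $C$ is compact and (1.3) holds. This answers the question of Tan and Xu in the negative. Section 5 contains two applications.

The usual argument loses a factor $k_n$ at each step. We compare the iteration with a process that applies all the powers belonging to a long block of steps and averages only afterwards, so that it loses one factor per block. The main task is to control the variance that this comparison discards. Sums of Bernoulli variables were used for the ordinary Mann iteration in [1, 5], and Lemma 2.1 is a standard inequality of the kind underlying [2]. The idea of a slowly turning trajectory goes back to [6].

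## 2. Preliminaries

All random variables take finitely many values. For a random point $Y$ we put $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2=\frac12\mathbb E\|Y-Y'\|^2$, where $Y'$ is an independent copy of $Y$. The symbol $\operatorname{avg}$ denotes an arithmetic mean. We write $f\lesssim g$ for $f=O(g)$.

**Lemma 2.1.** *Suppose that $U:C\to C$ satisfies $\|Ux-Uy\|^2\le(1+\gamma)\|x-y\|^2$. For $x\in C$ and a random point $Y$ of $C$,*
$$\|Ux-\mathbb EUY\|^2\le(1+\gamma)\|x-\mathbb EY\|^2+\big[(1+\gamma)\operatorname{Var}Y-\operatorname{Var}UY\big],$$
*and the bracket is nonnegative.*

*Proof.* Expand $\mathbb E\|Ux-UY\|^2\le(1+\gamma)\mathbb E\|x-Y\|^2$. The last assertion follows from the second formula for the variance. □

**Lemma 2.2.** *Let $f:\mathbb Z^d\to[0,\infty)$, $d\le2$, be even and subadditive, and let $B$ be a product of integer intervals. Then $f^2\lesssim\operatorname{avg}_Bf^2$ on $B\cup(B-B)$.*

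*Proof.* If each $|w_i|$ is at most half the size of the corresponding interval, then $|B\cap(B-w)|\ge|B|/4$. Average $f(w)\le f(u)+f(u+w)$ over this intersection. Every element of $B-B$ is a sum of two such vectors $w$. Every element of $B$ differs by an element of $B-B$ from a minimizer of $f$ on $B$. □

**Lemma 2.3.** *Let $\xi_0,\dots,\xi_{n-1}$, $n\ge2$, be independent Bernoulli variables with parameters in $[\epsilon,1-\epsilon]$, and let $Y=\sum_j\xi_j(1,j)\in\mathbb Z^2$. With constants depending only on $\epsilon$:*

(i) *$\mathbb P(Y-Y'=w)\lesssim n^{-2}$ for all $w$;*

(ii) *$\mathbb P(Y-Y'=w)\gtrsim n^{-2}$ if $|w_1|\le c\sqrt n$ and $|w_2|\le cn^{3/2}$, where $c>0$ is small.*

*Proof.* For $(s,\theta)\in[-\pi,\pi]^2$ put $n\tau^2=\sum_j|e^{i(s+j\theta)}-1|^2$. The characteristic function $\varphi$ of $Y-Y'$ satisfies $0\le\varphi\le\exp(-\epsilon(1-\epsilon)n\tau^2)$.

Comparing the terms $j$ and $j+l$ gives $|e^{il\theta}-1|\lesssim\tau$ for $1\le l\le n/2$. If $\tau$ is small, this forces $n|\theta|\lesssim\tau$, and then $|s|\lesssim\tau$. Thus $\tau^2\gtrsim\min\{1,s^2+n^2\theta^2\}$. Fourier inversion gives (i), and also
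$$\mathbb P(Y=Y')-\mathbb P(Y-Y'=w)\lesssim n^{-2}(w_1^2/n+w_2^2/n^3).$$
By Chebyshev's inequality, half of the mass of $Y$ lies on $O(n^2)$ points. Hence $\mathbb P(Y=Y')\gtrsim n^{-2}$, and (ii) follows. □

**Lemma 2.4** ([11, Proposition 3.1]). *If $T:C\to C$ is asymptotically nonexpansive, $x_n\rightharpoonup x$ in $C$, and $\|x_n-T^mx_n\|\to0$ for every $m$, then $x\in F(T)$.*

For an asymptotically nonexpansive $T$, put $L=\sup k_n$ and
$$\delta_y(m)=\sup_{h\ge0}\|T^{h+|m|}y-T^hy\|,\qquad m\in\mathbb Z.$$
The function $\delta_y$ is even and subadditive. Moreover,
$$\|T^{|m|}y-y\|\le\delta_y(m)\le L\|T^{|m|}y-y\|,\qquad|\delta_y-\delta_z|\le2L\|y-z\|.$$
With $r_n=\|x_n-T^nx_n\|$, the iteration (1.1) therefore satisfies
$$\delta_{x_n}(1)\le\delta_{x_n}(n)+\delta_{x_n}(n-1)\lesssim r_n+r_{n-1}.\tag{2.1}$$

## 3. Weak Convergence Theorem

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be asymptotically nonexpansive with $F(T)\ne\emptyset$. Suppose that $k_n-1=O(n^{-a})$ for some $a>1/2$. Then every sequence generated by (1.1) converges weakly to a fixed point of $T$, and $\sum_n\|x_n-T^nx_n\|^2<\infty$.*

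*Proof.* Decreasing $a$ if necessary, write $a=\frac12+2\sigma$ with $0<\sigma\le1/20$. Fix $p\in F(T)$ and translate so that $p=0$. For large $N$, choose $\gamma\asymp N^{-a}$ with $k_m^2\le1+\gamma$ for $m\ge N/2$. Put
$$\Lambda=\lceil\log N\rceil,\quad Q=\lceil N^{1/2+\sigma}\rceil,\quad g=\lceil N^{\sigma/100}\rceil,\quad G=g^3,\quad\eta=N^{-\sigma/2}.$$
Then $\gamma GQ\le\eta\le1/g$. Let $I$ be the least integer with $G^IQ\ge N$. Then $I=O(1)$ and $G^I\le\sqrt N$.

Implied constants depend only on $\epsilon$, $a$ and $\sup_n n^a(k_n-1)$. We write $A\lessapprox B$ for $A\lesssim\Lambda^{O(1)}B$. The proof has eight steps.

**Step 1. Chains.** Let $\xi_j$ be independent Bernoulli variables with parameters $\alpha_j$. A *block* is an integer interval contained in $[N,2N)$, and its *sum* is $S=\sum j\xi_j$, taken over the block. Write $[w]_t=w_1t+w_2$. If the block starts at $t$, then $S=[Y]_t$, with $Y$ as in Lemma 2.3.

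A *chain of level $i$* consists of consecutive blocks with lengths in $[G^i,(3G)^i]$ and sums $S_1,S_2,\dots$, together with points $u_0,z_1,z_2,\ldots\in C$. Its outputs, jumps and variances are
$$u_j=\mathbb ET^{S_j}z_j,\qquad e_j=\|z_j-u_{j-1}\|,\qquad v_j=\operatorname{Var}T^{S_j}z_j.$$
Put $\mathcal J=\sum e_j$ and $\mathcal V=\sum v_j$. At level $0$ we admit only segments of $\{x_n\}$. These have no jumps, and their variances are $\alpha_n(1-\alpha_n)r_n^2$.

We shall prove that every chain of level $i\le I$ satisfies
$$(\|u_{\rm end}\|^2+c_i\mathcal V)^{1/2}\le(1+O(\eta))\|u_0\|+O(\mathcal J),\tag{3.1}$$
where $c_i>0$ is a constant. Since
$$\|u_j\|^2+v_j=\mathbb E\|T^{S_j}z_j\|^2\le(1+\gamma)(\|u_{j-1}\|+e_j)^2,$$
inequality (3.1) holds, with constant $1$, for chains with at most $2GQ$ blocks. In particular it holds at level $I$.

**Step 2. Construction of a coarser chain.** Fix $i<I$ and a chain of level $i$. Consider a *window* of $n=GQ$ consecutive blocks, numbered $1,\dots,n$, and preceded by a block numbered $0$. We call these blocks *fine*. Put
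$$b=G^{i+1},\qquad X=\Lambda^2\lceil\sqrt b\rceil,\qquad R=20\Lambda XN,$$
$$B=\{w\in\mathbb Z^2:|w_1|\le X,\ |w_2|\le Xb\}.$$
For $k>0$, let $kB$ be the box with both bounds multiplied by $k$. Let $B_0$ be the box $|w_1|\le c\sqrt b$, $|w_2|\le cb^{3/2}$, with $c$ from Lemma 2.3. Each element of $B$ is a sum of $O(\Lambda^2)$ elements of $B_0$, and $Xb=o(N)$. Call an integer $m$ *admissible* if $N/2\le m\le R$.

We group the fine blocks into *coarse* blocks, each containing between $G$ and $3G$ of them. The $q$th coarse block starts at $t_q$, and its sum is denoted by $S=[Y]_{t_q}$. Starting from $y_1=u_0$, define
$$\Gamma_q(h)=T^hy_q,\qquad y_{q+1}=\mathbb E\Gamma_q(S),\qquad v'_q=\operatorname{Var}\Gamma_q(S).$$
Write $\delta_q=\delta_{y_q}$ and, for $m,h\ge0$,
$$K_q(m,h)=\|\Gamma_q(h+m)-\Gamma_q(h)\|^2,$$
$$E_q(h)=\operatorname*{avg}_{w\in B,\ w_1\ge1}K_q([w]_{t_q},h),\qquad s_q^2=\max_{0\le m\le Xb}K_q(m,N).$$
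We repeatedly use the monotonicity
$$K_q(m,h')\le(1+\gamma)K_q(m,h)\quad\text{if }h'\ge h+N.\tag{3.2}$$

Suppose that $y_q$ and $t_q$ are known. If fewer than $3G$ fine blocks remain, they form the last coarse block.

Otherwise consider the candidates consisting of $G+jg^2$ fine blocks, $0\le j\le g$. The means of their sums are separated by at least $\epsilon Nb/g$, and this divided by $R$ tends to infinity. Let $h_1<\dots<h_g$ be the rounded midpoints between consecutive means. By (3.2), the numbers
$$a_j=(1+2\gamma)E_q(0)-E_q(h_j)$$
lie in $[\gamma E_q(0),2E_q(0)]$. Hence $a_{j+1}\le(1+O(\Lambda/g))a_j$ for some $j$. Choose the candidate whose mean lies between $h_q^-=h_j$ and $h_q^+=h_{j+1}$, and put $\ell_q=a_j+s_q^2$. Then
$$E_q(h_q^-)-E_q(h_q^+)\lessapprox\ell_q/g,\qquad E_q(0)-E_q(h_q^+)\le2\ell_q.\tag{3.3}$$
Call these coarse blocks *regular*; only the last one is not regular.

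Finally, define
$$\rho_q=\max_{w\in B}\delta_q([w]_{t_q}),\qquad Z=\max_q\ \max_{|w_1|\le X,\ |w_2|\le qXb}\delta_q([w]_{t_q}),$$
where $q$ ranges over all coarse blocks. Note that $q\le Q$ and $qb\le N$.

Let $\bar Y$ be the rounded mean of $Y$, and let $\bar S=[\bar Y]_{t_q}$. By Hoeffding's inequality [8], both $Y-\bar Y$ and $Y-Y'$ lie in $B$, outside an event of probability $O(e^{-c'\Lambda^4})$. The same holds for initial segments of the block.

On this exceptional event we replace any negative argument of $\Gamma_q$ by $0$. All the orbit points that occur lie within $N^3\rho_q$ of $y_q$, because $\delta_q(1)\le\rho_q$. The exceptional event therefore changes each mean square below by $o(\gamma Z^2)$. We include these errors in the terms $\gamma Z^2$ without further comment.

**Step 3. The variance changes little near the end of a regular block.** There is a number
$$\Delta_q=\Lambda^{O(1)}(\ell_q/g+\gamma Z^2)$$
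such that, for $|h|,|h'|\le R$,
$$(1+\gamma)\operatorname{Var}\Gamma_q(S+h)-\operatorname{Var}\Gamma_q(S+h')\le\Delta_q.\tag{3.4}$$

To see this, write
$$\operatorname{Var}\Gamma_q(S+h)=\tfrac12\mathbb EK_q(|S-S'|,\min\{S,S'\}+h).$$
Off the exceptional event, the second argument lies in $[h_q^-+N,h_q^+-N]$. By (3.2), a lag $m=[w]_{t_q}$ with $w\in B$ and $w_1\ge1$ contributes at most its probability times
$$K_q(m,h_q^-)-K_q(m,h_q^+)+O(\gamma Z^2).$$
The constant may be chosen so that this expression is nonnegative. The probability is $O(b^{-2})\lessapprox1/|B|$, by Lemma 2.3(i). Thus (3.3) controls the total contribution of these lags.

The lags with $w_1=0$ have total probability $O(Xb\cdot b^{-2})\lessapprox1/g$, and for them $K_q\le L^2s_q^2$. This proves (3.4).

For admissible $m$, put
$$d_q(m)=\operatorname{Var}\big(\Gamma_q(S)-\Gamma_q(S-m)\big).$$
Apply Lemma 2.1 to $U=T^m$, the point $y_{q+1}$, and the random point $\Gamma_q(S-m)$. The image of this random point has mean $y_{q+1}$. Enlarging $\Delta_q$ by a constant factor, we obtain
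$$K_{q+1}(m,0)\le(1+\gamma)\big[\mathbb EK_q(m,S-m)-d_q(m)\big]+\Delta_q.\tag{3.5}$$
Let $\Delta=\sum_q\Delta_q$. Use (3.2), iterate, and recall that $\gamma Q\le1$. For every fixed admissible $m$ and $l\le q$,
$$K_q(m,0)+\sum_{l\le j<q}d_j(m)\lesssim K_l(m,0)+\Delta.\tag{3.6}$$

**Step 4. The total loss is small.** We claim that
$$\sum_q\ell_q\lessapprox Z^2,\qquad\Delta\lessapprox Z^2/g.\tag{3.7}$$
The difficulty is that the lags defining $E_q$ change with $q$. We control this change by the dissipation $d_q$ at a much larger set of lags.

Fix a regular block $q$. Let $q_*$ be the power of $2$ with $q_*\le q<2q_*$. Put $M=q_*Xb\le XN$, $t=t_q$ and $\Gamma=\Gamma_q$, and define
$$\widetilde\Gamma(h)=\operatorname*{avg}_{0\le\zeta<M}\Gamma(h+\zeta),\qquad h(w)=\bar S-4\Lambda Xt+[w]_t,$$
$$\Psi(w)=M^{-1/2}\big(\Gamma(h(w)+\zeta)-\widetilde\Gamma(h(w))\big)_{0\le\zeta<M}\in H^M,$$
$$\bar d_q=\operatorname*{avg}_{w\in2\Lambda B}\ \operatorname*{avg}_{0\le\zeta<M}d_q\big(4\Lambda Xt-[w]_t-\zeta\big).$$
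All the lags in the last line are admissible.

Subtracting the mean of the coordinates is an orthogonal projection of $H^M$, and it annihilates the constant vector $(\Gamma(S))_\zeta$. Hence
$$\operatorname*{avg}_{w\in2\Lambda B}\operatorname{Var}\Psi(w+Y-\bar Y)\le\bar d_q+\gamma Z^2.$$
By Lemma 2.3(ii), for each $w'\in B_0$ the event $\{Y-Y'=w',\ Y'-\bar Y\in B\}$ has probability $\gtrsim1/|B_0|$. It follows that
$$\operatorname*{avg}_{w'\in B_0}\ \operatorname*{avg}_{w\in(2\Lambda-1)B}\|\Psi(w+w')-\Psi(w)\|^2\lesssim\bar d_q+\gamma Z^2.$$
Each element of $B_0$ is a sum of two elements of $B_0$ in at least $|B_0|/4$ ways. Each element of $O(1)B$ is a sum of $O(\Lambda^2)$ elements of $B_0$. The triangle inequality therefore gives, for every $w'\in O(1)B$,
$$\operatorname*{avg}_{w\in\Lambda B}\|\Psi(w+w')-\Psi(w)\|^2\lessapprox\bar d_q+\gamma Z^2.\tag{3.8}$$

The complementary component varies slowly:
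$$\|\widetilde\Gamma(h+1)-\widetilde\Gamma(h)\|\le\delta_q(M)/M\le Z/M.\tag{3.9}$$
If $m'=[w']_t\ge0$, the two components satisfy
$$\operatorname*{avg}_{0\le\zeta<M}K_q(m',h(w)+\zeta)=\|\widetilde\Gamma(h(w)+m')-\widetilde\Gamma(h(w))\|^2+\|\Psi(w+w')-\Psi(w)\|^2.\tag{3.10}$$

Take $\omega\in B$ with $\omega_1\ge1$, and let $m=[\omega]_{t_q}$ and $m'=[\omega]_{t_{q+1}}$. Then $m'=[w']_t$ for some $w'\in O(1)B$, and $|m'-m|\lesssim Xb$. For $w\in\Lambda B$ and $0\le\zeta<M$, we have
$$h_q^-+N\le h(w)+\zeta\le S-m'-N$$
off the exceptional event.

By (3.9), replacing $m'$ by $m$ in the first term on the right of (3.10) costs $O(Z^2/q)$. The resulting term is at most $(1+\gamma)K_q(m,h_q^-)$, by convexity and (3.2). Apply (3.5) with lag $m'$, then (3.2), (3.10) and (3.8), and average over $\omega$. We obtain
$$E_{q+1}(0)-E_q(h_q^-)\lessapprox\bar d_q+Z^2/q+\Delta_q.\tag{3.11}$$

For $0\le m\le Xb$, (3.8)–(3.10) and (3.2) similarly give
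$$\mathbb EK_q(m,S+N)\lessapprox\bar d_q+Z^2/q.$$
Also, Lemma 2.1 and (3.4) give $\|T^hy_{q+1}-\mathbb E\Gamma(S+h)\|^2\le\Delta_q$ for $N\le h\le2N$. Consequently,
$$s_{q+1}^2\lessapprox\bar d_q+Z^2/q+\Delta_q.\tag{3.12}$$

It remains to sum $\bar d_q$. For $q_*\le q<2q_*$, write its lags as $[w]_{t_{q_*}}$. The vectors $w$ then lie in one box
$$|w_1|\le6\Lambda X,\qquad|w_2|\le O(\Lambda M),$$
independent of $q$. Their distribution is at most $O(\Lambda)$ times the uniform distribution on this box. On this box, $\delta_{q_*}([w]_{t_{q_*}})\lesssim\Lambda Z$. Averaging (3.6) over its admissible lags gives
$$\sum_{q_*\le q<2q_*}\bar d_q\lessapprox Z^2+\Delta.$$
There are $O(\Lambda)$ values of $q_*$. Summing (3.11) and (3.12), the terms $E_q(0)$ telescope, and we get
$$\sum_q\ell_q\lessapprox Z^2+\Delta.$$
On the other hand, $\Delta\lessapprox g^{-1}\sum_q\ell_q+\gamma QZ^2$. Since $g$ exceeds every fixed power of $\Lambda$ for large $N$, (3.7) follows.

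**Step 5. A bound for $Z$.** Let $q$ attain the maximum defining $Z$. We claim that
$$Z^2\lesssim\min\Big\{q^2\rho_1^2,\ \frac1q\sum_{l\le q}\rho_l^2\Big\}.\tag{3.13}$$
By (3.6), $\delta_q(m)\lesssim\delta_l(m)+\sqrt\Delta$ for admissible $m$ and $l\le q$.

If $m$ is a lag in the box defining $Z$ at $q$, then $m+3Xt_q$ and $3Xt_q$ are admissible. At both, $\delta_1\lesssim q\rho_1$. Hence $Z\lesssim q\rho_1+\sqrt\Delta$.

Next let $X/2\le k\le X$. The integer interval $[kt_1,kt_q+Xb]$ consists of admissible lags and has length at least $qXb/2$. It is covered by $q$ intervals $[kt_l,kt_l+O(Xb)]$, and on the $l$th of these $\delta_l\lesssim\rho_l$. The mean of $\delta_q^2$ over the whole interval is therefore
$$\lesssim q^{-1}\sum_{l\le q}\rho_l^2+\Delta.$$
Lemma 2.2 and subadditivity give the same bound for $\delta_q(kt_q)^2$, and for $\delta_q(\zeta)^2$ when $|\zeta|\le qXb$. Smaller values of $k$ are obtained by taking differences. Thus this bound holds for $Z^2$. In both estimates, (3.7) allows $\Delta$ to be absorbed. This proves (3.13).

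We also have
$$\rho_{q+1}^2\lessapprox v'_q,\qquad\rho_1^2\lessapprox G^3(v_0+v_1).\tag{3.14}$$
Indeed,
$$\delta_{q+1}(S-S')\le L\|y_{q+1}-\Gamma_q(S)\|+L\|y_{q+1}-\Gamma_q(S')\|.$$
Lemmas 2.3(ii) and 2.2 yield $\delta_{q+1}([w]_{t_q})^2\lesssim v'_q$ on $B_0$, and subadditivity gives the first inequality.

If $i\ge1$, apply the same argument to fine block $0$. Its small box has to be enlarged by a factor $\lessapprox G^{3/2}$, which gives the second inequality. If $i=0$, use (2.1) instead.

**Step 6. Comparison of the two chains.** Let fine block $j$ lie in coarse block $q$. Let $S^*$ be the sum over the fine blocks that precede it within that coarse block. Put
$$f_j(h)=\mathbb E\Gamma_q(S^*+h),$$
$$\theta_j=(1+\gamma)\operatorname{Var}\Gamma_q(S^*)-\mathbb E_{S_j}\operatorname{Var}_{S^*}\Gamma_q(S^*+S_j)\ge0.$$

For regular $q$, repeat the calculation of Step 3 with the positions $0$ and $h_q^+$, using the second inequality of (3.3). Unless $S^*$ is an empty sum, it has at least $b/G$ terms, so the point probabilities are now $O(G^2b^{-2})$. Small nonzero lags occur only at positions at least $N$. This gives
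$$\theta_j\lessapprox G^2(\ell_q+\gamma Z^2).$$
In the last coarse block we simply use $\theta_j\lesssim Z^2$. By (3.7),
$$\sum_j\theta_j\le G^4Z^2.\tag{3.15}$$

Let $D_0=0$ and $D_j=\|u_j-\mathbb Ef_j(S_j)\|$. Passing to a new coarse block does not change the mean of the comparison point. Apply Lemma 2.1 with $U=T^{S_j}$ and average over $S_j$:
$$D_j^2+\operatorname{Var}\big(T^{S_j}z_j-f_j(S_j)\big)\le(1+\gamma)(D_{j-1}+e_j)^2+\theta_j.$$
Let $J$ be the sum of the jumps in the window, and put $D^2=J^2+G^4Z^2$. Since $\gamma n\le1$, induction gives
$$D_n^2+\sum_j\operatorname{Var}\big(T^{S_j}z_j-f_j(S_j)\big)\lesssim D^2.\tag{3.16}$$

The law of total variance reads
$$\operatorname{Var}\Gamma_q(S^*+S_j)=(1+\gamma)\operatorname{Var}\Gamma_q(S^*)-\theta_j+\operatorname{Var}f_j(S_j).$$
Together with (3.15) and (3.16), it shows that
$$\sum_{j=1}^nv_j\lesssim\sum_qv'_q+D^2,\qquad\sum_{l\le q}v'_l\lesssim\sum_{1\le j\le\min\{n,3Gq\}}v_j+D^2.\tag{3.17}$$

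Put $W=\sum_{j=0}^nv_j/(j+1)$, and let $q$ be as in Step 5. If $q\le G^5$, then (3.13) and (3.14) give $Z^2\lessapprox G^{13}W$. If $q>G^5$, they give, together with (3.17),
$$Z^2\lessapprox GW+G^{-5}(J^2+G^4Z^2),$$
and the last term can be absorbed. In both cases,
$$D\lesssim J+G^{10}\sqrt W.\tag{3.18}$$

**Step 7. Induction on the level.** Assume (3.1) at level $i+1$, and take a chain of level $i$ with more than $2n$ blocks. Set aside its first $o$ blocks, where $1\le o\le n$. Divide the rest into windows and a remainder of fewer than $n$ blocks.

Averaging over $o$, we can arrange that the numbers $W$ of the windows have sum $O(\Lambda\mathcal V/n)$. There are at most $N/n$ windows. By (3.18) and the Cauchy–Schwarz inequality, their numbers $D$ satisfy
$$\sum D\lesssim\mathcal J+\frac{G^{10}\sqrt{\Lambda N\mathcal V}}{n}\lesssim\mathcal J+\eta\sqrt{\mathcal V}.$$

The coarse chains of the successive windows form one chain of level $i+1$. By (3.16), its total jump is $O(\sum D)$, and its endpoint is within $O(\sum D)$ of the corresponding fine output.

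Apply (3.1) to this chain, and use the first inequality of (3.17). Apply Step 1 to the two discarded pieces. Combining the three estimates by the triangle inequality gives, for some constant $c_i>0$,
$$(\|u_{\rm end}\|^2+c_i\mathcal V)^{1/2}\le(1+O(\eta))\|u_0\|+O(\mathcal J)+O(\eta\sqrt{\mathcal V}).$$
The last term is $O(\eta)$ times the left-hand side, so it can be absorbed. This proves (3.1) at level $i$, and hence at every level.

**Step 8. Convergence.** At level $0$, inequality (3.1) says that, for a constant $c''>0$,
$$\|x_m-p\|^2+c''\sum_{N\le j<m}r_j^2\le\big(1+O(N^{-\sigma/2})\big)\|x_N-p\|^2,\qquad N\le m\le2N.$$
Apply this successively with $N,2N,4N,\dots$. We obtain $\sum r_j^2<\infty$ and
$$\sup_{m\ge N}\|x_m-p\|\le(1+o(1))\|x_N-p\|.$$
Hence $\lim_m\|x_m-p\|$ exists for every $p\in F(T)$.

By (2.1), $\|x_j-T^mx_j\|\le m\,\delta_{x_j}(1)\to0$ for every $m$. By Lemma 2.4, all weak cluster points are fixed points. If $p$ and $p'$ are two of them, then $\langle x_j,p-p'\rangle$ converges, and so $p=p'$, as in Opial's argument [10]. □

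## 4. Sharpness of the Exponent

**Theorem 4.1.** *Let $\kappa_n\ge1$ and $\kappa_n\to\infty$. There are a compact convex set $C\subset\ell^2$, a mapping $T:C\to C$ and a point $x_1\in C$ such that:*

(i) *$\|T^nx-T^ny\|\le(1+\kappa_n/\sqrt n)\|x-y\|$ for all $n\ge1$ and $x,y\in C$;*

(ii) *$T^n$ converges uniformly on $C$, so that $F(T)\ne\emptyset$ and (1.3) holds;*

(iii) *the sequence $x_{n+1}=\frac13x_n+\frac23T^nx_n$ does not converge weakly.*

*Proof.* We first construct a three-dimensional mapping whose iteration stays on a cylinder, although its true orbits tend to the axis. We then use countably many such mappings to move one further coordinate back and forth. The notation is independent of Section 3, and all implied constants are absolute.

**Step 1. A mapping of a cylinder.** Fix $\omega\ge1$, and let $N$ be large compared with $\omega$. Put
$$r=\sqrt{\omega/N},\qquad\theta=r/N,\qquad\lambda=r\theta=\omega/N^2,\qquad\sigma=\omega r.$$
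On $K=\{(w,\tau)\in\mathbb C\times[0,1]:|w|\le1+2r\}$, define a semiflow $V_t$ by
$$\dot w=(i\theta-\lambda)w-\theta(|w|-1)^+\frac w{|w|},\qquad\tau(t)=\min\{1,\tau(0)+t/N^2\}.$$
The radius $|w|$ decreases at speed at most $4\lambda$. Writing $\Delta$ for the difference of two solutions, we have $\frac d{dt}|\Delta w|^2\le-2\lambda|\Delta w|^2$.

For $n\le N$, choose $g_n=1+O(n^2\theta^2)$, $g_n\ge1$, so that $|\frac13+\frac23g_ne^{in\theta}|=1$. Define $a_n=(w_n,\tau_n)$ by $a_1=(1+r,0)$ and
$$w_{n+1}=\big(\tfrac13+\tfrac23g_ne^{in\theta}\big)w_n,\qquad\tau_{n+1}=\tau_n+\frac{2n}{3N^2}.$$
The argument of $w_n$ advances by $\frac23n\theta(1+O(r^2))$ at step $n$. Let $p_n=V_na_n$.

Along the list $a_1,a_2,p_1,a_3,p_2,\dots,a_{N+1},p_N$, both the lifted argument and $\tau$ increase. Their increments have ratio $\theta N^2(1+O(r^2))$. The neighbours of $p_n$ differ from it in argument by at least $n\theta/4$.

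If two lifted arguments differ by more than $\pi$, the corresponding values of $\tau$ differ by at least $1/(\theta N^2)=r/\omega$. Hence the distance from $p_n$ to every other point of the list is $\gtrsim n\theta/\omega$.

The number $(1+r)g_n$ exceeds the radius of $p_n$ by $O(n\lambda)$. Place at $p_n$ a conical bump with this excess as its height, supported in a ball of radius $cn\theta/\omega$. For small $c$, these balls are disjoint, contain no $a_m$, and lie in $1+r/2<|w|<1+3r/2$. The sum $\psi$ of the bumps satisfies
$$0\le\psi\lesssim r^2,\qquad\operatorname{Lip}\psi\lesssim\omega\lambda/\theta=\sigma.$$
Thus $\Phi(w,\tau)=(w+\psi(w,\tau)w/|w|,\tau)$ is a bi-Lipschitz homeomorphism of $K$. The mapping $U=\Phi V_1\Phi^{-1}$ satisfies $U^na_n=\Phi p_n$. By construction,
$$a_{n+1}=\tfrac13a_n+\tfrac23U^na_n,\qquad n\le N.\tag{4.1}$$

**Step 2. The powers of $U$.** For $x\in K$, let $w(t)$ be the first component of $V_t\Phi^{-1}x$. We claim that, for any two points of $K$,
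$$\|\Delta U^mx\|^2+\lambda\int_0^m|\Delta w(t)|^2dt\le\Big(1+O\Big(\frac{\omega^3}{\sqrt{\max\{m,N\}}}\Big)\Big)\|\Delta x\|^2.\tag{4.2}$$
The integral term is at most $\frac12(|\Delta w(0)|^2-|\Delta w(m)|^2)$.

If $m\ge N^2$, then $|w(m)|\le2e^{-\omega}<1$ and $\tau(m)=1$. The left side is at most $\frac12(1+e^{-2})|\Delta w(0)|^2\le\|\Delta x\|^2$.

Let $m<N^2$. The left side of (4.2) is a squared distance between images in a Hilbert space. Since $K$ is convex, it suffices to consider nearby points.

If both initial radii $|w(0)|$ are at most $1+r/2$, then $\Phi$ plays no role, and there is no expansion. Otherwise both are at least $1+r/3$, and they remain at least $1$ until time $1/(12\theta)$. The flow therefore multiplies their difference by at most
$$A=\exp(-\min\{\theta m,1/12\}).$$

Separate the radial and angular parts using
$$|\varrho e^{i\phi}-\varrho'e^{i\phi'}|^2=(\varrho-\varrho')^2+\varrho\varrho'|e^{i\phi}-e^{i\phi'}|^2.$$
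Angular differences are preserved, so the angular part grows by a factor at most $1+O(r^2)$. The difference in $\tau$ does not grow. Each of $\Phi^{-1}$ and $\Phi$ changes the radial difference by $O(\sigma)\|\Delta x\|$.

If $u$ is the original radial difference, the radial part is therefore at most
$$\tfrac12(1+A^2)u^2+O(\sigma)|u|\,\|\Delta x\|+O(\sigma^2)\|\Delta x\|^2.$$
Hence the relative excess in (4.2) is
$$O\Big(\min\Big\{\sigma,\ \frac{\sigma^2}{\theta m}+\sigma^2\Big\}\Big).$$
For $m\le N$, use $\sigma=\omega^{3/2}N^{-1/2}$. For $N<m<N^2$, use $\sigma^2/(\theta m)=\omega^{5/2}\sqrt N/m$ and $\sigma^2=\omega^3/N$. This proves (4.2).

**Step 3. Coupling the cylinders.** Make the construction with $\omega_k=8^k$ and rapidly increasing integers $N_k$. Put
$$C=[0,1]\times\prod_{k\ge1}2^{-k}K_k\subset\ell^2.$$
This set is compact and convex. We use unscaled coordinates in each factor.

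Let $\varepsilon_k=0$ for even $k$ and $\varepsilon_k=1$ for odd $k$. Extend the product semiflow to the first coordinate by
$$\dot s=\frac12\sum_k4^{-k}\lambda_k|w_k|^2(\varepsilon_k-s).$$
Let $T$ be its time-one map, conjugated by $\Phi_k$ in the $k$th factor.

For two solutions put $\mu_k=(|w_k|+|w'_k|)/2$. Then
$$\frac d{dt}|\Delta s|^2\le\sum_k4^{-k}\lambda_k\big(-\mu_k^2|\Delta s|^2+2\mu_k|\Delta w_k||\Delta s|\big)\le\sum_k4^{-k}\lambda_k|\Delta w_k|^2.$$
By (4.2),
$$(\operatorname{Lip}T^m)^2\le1+c_0\sup_k\frac{\omega_k^3}{\sqrt{\max\{m,N_k\}}}.$$
Choose $N_k$ so large that $c_0\omega_k^3\le N_k^{1/4}$, and that $c_0\omega_k^3\le\kappa_m$ for all $m\ge\sqrt{N_k}$. This gives (i). Assertion (ii) follows from $|w_k(t)|\le2e^{-\lambda_kt}$, the formula for $\tau_k$, and the equation for $s$.

**Step 4. Divergence.** Start with $s_1=0$ and with the point $a_1$ of Step 1 in each factor. Along the flow used to compute $T^nx_n$, put
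$$\pi_{k,n}=\tfrac12\,4^{-k}\lambda_k\int_0^n|w_k(t)|^2dt.$$
These numbers depend only on the $k$th factor. By (4.1), $|w_k(t)|\ge1$ in this integral when $n\le N_k$. Hence
$$\sum_{N_k/2\le n\le N_k}\pi_{k,n}\gtrsim4^{-k}\omega_k=2^k.\tag{4.3}$$

For $n\ge N_l^2$, the mapping $U_l^n$ multiplies radii by at most $e^{-\omega_l}$. The iterates in factor $l$ thus approach the axis geometrically, and $\sum_n\pi_{l,n}<\infty$.

We may therefore also require, when choosing $N_k$, that
$$\sum_{l<k}\ \sum_{n\ge N_k/2}\pi_{l,n}\le2^{-k},\qquad\lambda_kN_{k-1}^2\le1.$$
The second requirement gives $\sum_{l>k}\sum_{n\le N_k}\pi_{l,n}\lesssim4^{-k}$.

For $n\le N_k$ we have $\pi_{k,n}\le1$, and the equation for $s$ yields
$$|s_{n+1}-\varepsilon_k|\le\big(1-\tfrac13\pi_{k,n}\big)|s_n-\varepsilon_k|+\sum_{l\ne k}\pi_{l,n}.$$
Iterate this over $N_k/2\le n\le N_k$ and use (4.3). We obtain $s_{N_k+1}-\varepsilon_k\to0$. The first coordinate of $x_n$ has both $0$ and $1$ as cluster points, which proves (iii). □

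## 5. Applications

We first restate the two theorems in terms of summability.

**Theorem 5.1.** *For asymptotically nonexpansive mappings with a fixed point on closed convex subsets of Hilbert spaces, the condition*
$$\sum_n(k_n-1)^q<\infty$$
*guarantees weak convergence of (1.1) if $0<q<2$. If $q>2$, it does not, even when $C$ is compact and $\alpha_n=2/3$.*

*Proof.* Put $\gamma_n=\max\{0,\operatorname{Lip}T^n-1\}$. Submultiplicativity gives $\gamma_n\le L(\gamma_j+\gamma_{n-j})$ for $1\le j<n$. Taking $q$th powers and summing over $j$, we obtain $\gamma_n=O(n^{-1/q})$. For $q<2$, Theorem 3.1 applies. For $q>2$, use Theorem 4.1 with $\kappa_n=1+\log n$. □

The same improvement holds in Schu's strong convergence theorem [12].

**Theorem 5.2.** *Under the hypotheses of Theorem 3.1, suppose that some power $T^m$ maps bounded sets to relatively compact sets. Then (1.1) converges strongly to a fixed point. This assertion is false if $a>1/2$ is replaced by any $a\in(0,1/2)$.*

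*Proof.* Step 8 of the proof of Theorem 3.1 gives $\|x_n-T^mx_n\|\to0$. Thus $\{x_n\}$ is relatively compact, and its weak limit is a strong limit. The last assertion follows from Theorem 4.1. □

The endpoint cases $k_n-1=O(n^{-1/2})$ and $q=2$ are not decided here. The exponent is sharp for the class of step sizes in (1.1), but a particular choice such as $\alpha_n=1/2$ might tolerate a slower rate. Theorem 3.1 makes no assertion about the strict pseudo-contractions of [9, 11] or the anchored scheme of [4].
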